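# The Cost of Limited Adaptivity in Stochastic Hessian Fittings

Claude

*Autonomous unpublished manuscript*

**Abstract**—This report determines, up to a logarithmic factor, how many Hessian-vector products are needed to fit a preconditioner when the probe vectors are chosen in $k$ rounds. We consider $n\times n$ Hessians of condition number about $\kappa$ that a diagonal scaling would make well conditioned. In sufficiently high dimension, every method needs $\Omega(\kappa^{1/(2^k-1)})$ products to reach a constant condition number, even with exact products, unlimited computation and a dense output. For each fixed $k$, a diagonal fitting method matches this bound within a factor $O(\log n)$. The Lie group methods of preconditioned stochastic gradient descent (PSGD) draw their probes independently, which is the case $k=1$. Hence no change of criterion, group or step size can bring their cost below $\Omega(\min\{n,\kappa\})$. We also show that with a budget of $m$ products, $\log^{12}n\le m\le n$, the optimal number of rounds is $\Theta(\min\{1+\log\log_m\kappa,\ \log_m n\})$.

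**Index Terms**—Hessian-vector product, preconditioner, Lie group, lower bound, adaptivity.

## I. Introduction

This report asks how far the Hessian fitting methods of Li [1] can be improved. These methods observe pairs $(v,h)$, where $v\sim\mathcal N(0,I)$ is a probe and $h=Hv$ is its product with a Hessian $H\in\mathbb R^{n\times n}$. They fit a preconditioner $P=Q^TQ$, with $Q$ in a Lie group, by descending the PSGD criterion [2],

$$c(P)=\mathbb E_v\left[h^TPh+v^TP^{-1}v\right]={\rm tr}(PH^2+P^{-1}).\tag{1}$$

Li shows that (1) is strongly convex on ${\rm GL}(n,\mathbb R)$ modulo rotations, infers a linear rate that deteriorates with the conditioning of $H$, and develops diagonal, Kronecker product and low-rank versions.

We test these methods, and all possible competitors, on Hessians that should be easy for a sparse group. The diagonal $D$ of $H$ has condition number at most $\kappa$, and $(1-\epsilon)D\preceq H\preceq(1+\epsilon)D$. The goal is to make the condition number of $PH$ at most $K$. One product is enough when $\epsilon=0$. For $\epsilon>0$, the closest earlier results are the following.

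1. The stochastic diagonal estimator [3] uses independent probes. Its analysis in [4] implies that $O((1+\epsilon^2\kappa)\log n)$ products suffice for a constant $K$.
2. Ruiz's equilibration [5] repeatedly rescales a matrix by the square roots of its row and column norms, and has asymptotic rate $1/2$ in the infinity norm. The matrix-free methods in [6], [7] rescale their probes as they proceed. The matrix dictionary method [8, Theorem 7] has only polylogarithmic dependence on $n$ and $\kappa$ on our class. These works do not determine how much adaptivity is necessary.
3. Amsel et al. [9] give tight lower bounds for diagonal approximation in the Frobenius norm. There, adaptivity improves only constants, and $\kappa$ plays no role.
4. Lower bounds on adaptive Gaussian measurement problems are known for sparse recovery [10] and for finding a planted low-rank matrix [11], [12]. They do not address preconditioner fitting.

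Our main contribution is a lower bound for methods that choose their probes in $k$ rounds. With

$$\Lambda=\left(\kappa/K^{2^k}\right)^{1/(2^k-1)},\tag{2}$$

they need $\Omega(\epsilon^2\Lambda)$ products in sufficiently high dimension, with a constant independent of $k$; see Proposition 5 in Section III.C. To our knowledge this is new even for $k=1$. Section IV matches it up to a logarithmic factor, and gives a second method whose cost does not depend on $\kappa$. Together, these results determine the optimal number of rounds. The exponent in (2) comes from a squaring recursion of the kind familiar from parallel maximum finding [13].

We write $\|A\|$ and $\|A\|_F$ for the spectral and Frobenius norms, ${\rm cond}(A)$ for the ratio of the extreme eigenvalues of a matrix with positive spectrum, and ${\rm TV}$ for total variation distance. Products, quotients and powers of vectors are element-wise. A sign vector has independent uniform $\pm1$ entries.

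## II. Limits of Hessian Fittings: an Overview

### A. The Problem Setups

Let $0<\epsilon\le1/2$ and $\kappa\ge1$. The class $\mathcal H(n,\kappa,\epsilon)$ consists of the symmetric matrices $H$ whose diagonal part $D$ is positive and satisfies

$${\rm cond}(D)\le\kappa,\qquad \|C-I\|\le\epsilon,\qquad\text{where } C=D^{-1/2}HD^{-1/2}.\tag{3}$$

These are scaled diagonally dominant matrices in the sense of [14]. They satisfy $H\succ0$, ${\rm cond}(H)\le3\kappa$ and $\sum_{j\ne i}C_{ij}^2\le\epsilon^2$ for every $i$.

To cover Kronecker products as well, for $q$ dividing $n$ let $\mathcal H_q(n,\kappa,\epsilon)$ be the subclass with $D=D'\otimes I_q$. The full class is the case $q=1$.

As in the performance analysis of [1], the Hessian is constant. A *$(k,m)$-method* works in at most $k\ge1$ rounds and uses at most $m\ge1$ probes in total. In each round, it chooses a batch of probes from its earlier observations and its own random bits, and receives their exact products with $H$. It finally outputs any $P\succ0$. Its rules need only be measurable. It *attains $K$* on a class if ${\rm cond}(PH)\le K$ with probability at least $2/3$ for every member.

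The probes in [1] can all be drawn in advance. Thus $m$ steps of any Hessian-vector product update there form a $(1,m)$-method.

Each ratio $H_{ii}/(P^{-1})_{ii}$ is a Rayleigh quotient of the pair $(H,P^{-1})$. Therefore, for all $P\succ0$ and all $i,j$,

$${\rm cond}(PH)\ge\frac{H_{ii}\,(P^{-1})_{jj}}{H_{jj}\,(P^{-1})_{ii}}.\tag{4}$$

In the other direction, (3) gives ${\rm cond}(PH)\le3\,{\rm cond}(PD)$.

### B. The Minimizer of Criterion (1) in Sparse Groups

The square root in our bounds already appears when (1) is minimized exactly.

*Proposition 1:* For every $H\in\mathcal H(n,\kappa,\epsilon)$, the diagonal minimizer of (1) has ${\rm cond}(PH)\le3\sqrt{1+\epsilon^2\kappa}$. For some $H\in\mathcal H_2(4,\kappa,\epsilon)$, both the diagonal minimizer and the minimizer over Kronecker products of two $2\times2$ factors have

$${\rm cond}(PH)\ge\sqrt{(1+\epsilon^2\kappa)/(1+\epsilon^2)}.$$

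*Proof:* The diagonal minimizer is $P_{ii}=(H^2)_{ii}^{-1/2}$. The upper bound follows from

$$H_{ii}^2\le(H^2)_{ii}=H_{ii}^2+H_{ii}\sum_{j\ne i}C_{ij}^2H_{jj}\le(1+\epsilon^2\kappa)H_{ii}^2.$$

For the example, let $D'={\rm diag}(\kappa,1)$, let $\Omega$ be the plane rotation by a right angle, and set $H=D'\otimes I+\epsilon\sqrt\kappa\,\Omega\otimes\Omega$. Then $C-I=\epsilon\,\Omega\otimes\Omega$, and

$$H^2=G^2+\epsilon\sqrt\kappa(\kappa+1)\,\Omega\otimes\Omega,\qquad G=(D'^2+\epsilon^2\kappa I)^{1/2}\otimes I.$$

Both families of preconditioners satisfy ${\rm tr}(P(\Omega\otimes\Omega))=0$. On either family,

$$c(P)=2\,{\rm tr}(G)+\|P^{1/2}G-P^{-1/2}\|_F^2,$$

so the unique minimizer is $G^{-1}$. Now apply (4) with $i=1$ and $j=3$. $\square$

Another criterion could remove this bias. The next section shows that doing so requires many products, or probes that depend on earlier products.

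## III. Lower Bounds for Arbitrary Fitting Methods

### A. A Hard Family of Hessians

Fix $k,m,q$ and $K\ge1$. Set $d_0=2K$, and for $1\le j\le k$ define

$$w_j=j(j+1),\quad b_j=160\,w_jm,\quad \sigma_j=10\,w_jd_{j-1},\quad d_j=16\,q^2w_j^2b_j\sigma_j^2/\epsilon^2.\tag{5}$$

Note that $\sum_j1/w_j<1$ and $d_j\ge2qb_jd_{j-1}$.

Take two rooted trees of height $k$ in which each node of depth $j-1$ has $b_j$ children. Every leaf $a$ owns a block of $q$ coordinates, and $E_a\in\mathbb R^{n\times q}$ contains the corresponding columns of $I$. This uses

$$n_k=2q\prod_{j=1}^kb_j=2q\,(160m)^k\,k!\,(k+1)!\tag{6}$$

coordinates. Any remaining coordinates have diagonal entry $1$ and no off-diagonal entries. We let $H=D+W$, with the two parts drawn independently as follows.

*1) The diagonal part:* Every internal node independently picks one child uniformly as its winner, and its other children lose. The *champion* $\chi(g)$ of a node $g$ is the leaf reached from $g$ by following winners. A leaf is its own champion.

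The champion of a losing node of depth $j$ receives the value $d_j$. This gives exactly one value to every leaf except the two root champions, which receive prescribed values in $[1,d_0]$. The matrix $D$ repeats the value of each leaf on its block.

*2) The off-diagonal part:* If the lowest common ancestor of two distinct leaves has depth $j-1$, the block of $W$ joining them has $\mathcal N(0,\sigma_j^2)$ entries. These entries are independent subject to $W=W^T$, and all other entries vanish. Such variance profiles are known as ultrametric ensembles [15].

The scale $\sigma_j$ lies between $d_{j-1}$ and $d_j$. Informally, it masks all values up to $d_{j-1}$ until the probes concentrate on the right champions. A method then has to identify the winners one level per round, starting from the leaves.

*Proposition 2:* If $n\ge n_k$, then $H\in\mathcal H_q(n,d_k,\epsilon)$ with probability at least $0.99$. Moreover,

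$$n_k\le d_k\le K^{2^k}\left(2^{35}mq^2/\epsilon^2\right)^{2^k-1}.\tag{7}$$

*Proof:* First, fix a node $g$ of depth $j-1$. Let $N_g$ be the part of $D^{-1/2}WD^{-1/2}$ joining leaves whose lowest common ancestor is $g$. Apart from $\chi(g)$, each leaf under $g$ has a value $d_l$ with $l\ge j$, and at most $b_j\cdots b_l$ of them have the value $d_l$. The reciprocals of these values therefore have sum $s\le2b_j/d_j\le1$. Since the value of $\chi(g)$ is at least $1$,

$$\mathbb E\|N_g\|_F^2\le q^2\sigma_j^2(2s+s^2)\le6q^2\sigma_j^2b_j/d_j.$$

As a function of the underlying standard normal variables, $\|N_g\|_F$ has Lipschitz constant at most $\sigma_j\sqrt{2/d_j}$. Such a function exceeds its mean by $t$ times its Lipschitz constant with probability at most $e^{-t^2/2}$ [16, Theorem 5.6]. Thus, except with probability $e^{-b_j/2}$,

$$\|N_g\|\le(\sqrt6+\sqrt2)\,q\sigma_j\sqrt{b_j/d_j}\le\epsilon/w_j.$$

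There are at most $b_j^j$ nodes of depth $j-1$, and $b_j^j\le e^{b_j/4}$ because $j\le\sqrt{b_j/160}$ and $\ln b_j\le\sqrt{b_j}$. The total failure probability is at most $\sum_je^{-b_j/4}<0.01$. Nodes of equal depth own disjoint coordinates, so outside this event $\|C-I\|\le\sum_j\epsilon/w_j\le\epsilon$. Also, all entries of $D$ lie in $[1,d_k]$.

Second, the left side of (7) follows from $d_j\ge2qb_jd_{j-1}$. For the right side, put $M=mq^2/\epsilon^2$. Then (5) gives $d_j\le2^{18}w_j^5Md_{j-1}^2$, and hence

$$d_k\le(2K)^{2^k}\prod_{j=1}^k\left(2^{18}w_j^5M\right)^{2^{k-j}}.$$

Since $w_j$ increases, its mean over $j\le k$ with weights proportional to $2^{-j}$ is at most $\sum_{j\ge1}2^{-j}w_j=8$. The inequality of arithmetic and geometric means bounds the product by $(2^{33}M)^{2^k-1}$. Finally, $2^{2^k}\le4^{2^k-1}$. $\square$

### B. Hiding a Diagonal Entry

We need two tools. The first says that most blocks of a probe matrix are small combinations of the other blocks, in two disjoint ways. Its proof adapts the uniform sampling argument for leverage scores in [17].

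Given $V_1,\ldots,V_b\in\mathbb R^{q\times m}$ with $b\ge3$, call an index $p$ *hidden* if there are two disjoint subsets of $\{1,\ldots,b\}\setminus\{p\}$ such that each subset $B$ admits $q\times q$ matrices $X_a$ with

$$V_p=\sum_{a\in B}X_a^TV_a,\qquad\sum_{a\in B}\|X_a\|_F^2\le1.\tag{8}$$

*Proposition 3:* All but at most $8m$ indices are hidden.

*Proof:* Draw $p$ uniformly, and split the other indices at random into sets of sizes $\lfloor(b-1)/2\rfloor$ and $\lceil(b-1)/2\rceil$. Let $B$ be either set, and let $S=B\cup\{p\}$. Then $|S|\ge b/2$, and $p$ is uniform in $S$ given $S$.

Stack the blocks indexed by $S$, and let $\Pi$ be the orthogonal projector onto the column space of the stack. Its diagonal blocks have total trace at most $m$. Hence ${\rm tr}(\Pi_{pp})>1/2$ has probability at most $4m/b$.

Otherwise, take $X_a^T=(I-\Pi_{pp})^{-1}\Pi_{pa}$. The equality in (8) holds because $\Pi$ fixes the stack. From $\Pi^2=\Pi$ we obtain

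$$\sum_{a\in B}\|X_a\|_F^2={\rm tr}\left(\Pi_{pp}(I-\Pi_{pp})^{-1}\right)\le2\,{\rm tr}(\Pi_{pp})\le1.$$

A union bound over the two sets shows that $p$ is hidden with probability at least $1-8m/b$. $\square$

The second tool is a stopped version of the usual relative entropy calculation for adaptive Gaussian measurements; related calculations appear in [10]–[12]. Let $\mathcal S$ be the space of symmetric matrices supported where $W$ has positive variance, with Euclidean norm

$$|\Delta|_W^2=\sum_{i<j}\Delta_{ij}^2/{\rm Var}(W_{ij}),$$

the sum running over that support. Then $W$ is standard normal in $\mathcal S$. For a fixed symmetric $F$, define

$$\mu(V)=\min\{|\Delta|_W:\ \Delta\in\mathcal S,\ \Delta V=FV\},$$

with $\mu(V)=\infty$ if there is no solution. A *transcript* is the record of all probes and products.

*Proposition 4:* Fix $D$. Let $Y$ and $Y'$ be the transcripts of a deterministic method run for a fixed number of rounds on $D+W$ and $D+F+W$, respectively. Let $V$ contain all probes of the first run. For every $\lambda>0$,

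$${\rm TV}(Y,Y')\le\Pr(\mu(V)>\lambda)+\lambda/2.$$

*Proof:* Stop the method just before any round that would raise $\mu$ above $\lambda$. Since $\mu$ cannot decrease when probes are added, the first run is stopped with probability $\Pr(\mu(V)>\lambda)$. For any event, the part on which no stop occurs is determined by the stopped transcript. It therefore suffices to bound the distance between the stopped transcripts by $\lambda/2$.

Let $V^{(t)}$ contain the probes through round $t$. Let $\Pi_t$ project $\mathcal S$ onto the orthogonal complement of $\{\Delta\in\mathcal S:\Delta V^{(t)}=0\}$, and let $\Delta_t$ attain $\mu(V^{(t)})$. Then $\Pi_t\Delta_t=\Delta_t$ and $\Pi_{t-1}\Delta_t=\Delta_{t-1}$.

Observing $HV^{(t)}$ is equivalent to observing the unique $Z_t$ in the range of $\Pi_t$ with $Z_tV^{(t)}=(H-D)V^{(t)}$. This matrix is $\Pi_tW$ in the first run and $\Pi_tW+\Delta_t$ in the second.

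Orthogonal components of a standard normal vector are independent. By induction, given the first $t-1$ rounds, $(I-\Pi_{t-1})W$ is standard normal on the kernel of $\Pi_{t-1}$. Thus $Z_t-Z_{t-1}$ is conditionally normal with covariance $\Pi_t-\Pi_{t-1}$. Its mean is $0$ in the first run and $(\Pi_t-\Pi_{t-1})\Delta_t$ in the second.

The latter means are mutually orthogonal and sum to the last $\Delta_t$, whose norm is at most $\lambda$. The chain rule bounds the relative entropy by $\lambda^2/2$, and Pinsker's inequality gives the result. $\square$

### C. The Tradeoff Between Rounds and Products

*Proposition 5:* Let $K\ge1$ and $n\ge\min\{\kappa,n_k\}$, with $n_k$ as in (6). If a $(k,m)$-method attains $K$ on $\mathcal H_q(n,\kappa,\epsilon)$, then

$$m>2^{-35}\,\frac{\epsilon^2}{q^2}\left(\frac{\kappa}{K^{2^k}}\right)^{1/(2^k-1)}.\tag{9}$$

*Proof:* Suppose that (9) fails. By (7), $n_k\le d_k\le\kappa$. Hence $n\ge n_k$, and the Hessian of Section III.A belongs to the class with probability at least $0.99$. Fix the random bits of the method, truncating it if necessary so that it respects its budgets on every input. Write $Y_r$ for its transcript after $r$ rounds.

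First, we formulate an induction claim. Let $g$ have depth $j$, and fix arbitrary diagonal values outside its subtree. Let $\omega_g$ list the random winners chosen within the subtree. Give $\chi(g)$ the value $x$, and give the other leaves under $g$ their usual values. Write $\mathbb P_x$ for the law of $(\omega_g,Y_{k-j})$. We claim that

$${\rm TV}(\mathbb P_x,\mathbb P_{x'})\le e_j:=\sum_{l=j+1}^k\frac1{10w_l}\qquad\text{for all }x,x'\in[1,d_j].\tag{10}$$

For $j=k$, the transcript is empty and (10) holds. Assume it at depth $j$, and let $g$ have depth $j-1$. Number its children $1,\ldots,b_j$, and let $p$ be its winner. Put $r=k-j$. The matrix $V$ of all probes through round $r+1$ is a function of $Y_r$.

Second, we show that $V$ rarely singles out the winner. Let $\mathcal B$ be the event that $p$ is not hidden among the blocks $V_a=E_{\chi(a)}^TV$. Suppose for the moment that $\chi(g)$ has the value $d_j$. All children then have champions of the same value, so $H$ does not depend on $p$. Thus $p$ is uniform and independent of $(V_a)_a$, and Proposition 3 gives $\Pr(\mathcal B)\le8m/b_j$.

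Now change this value to $x\in[1,d_{j-1}]$. Condition on $p$ and on $\omega_a$ for all children $a\ne p$. This fixes the diagonal outside the subtree of $p$, and makes $\mathcal B$ an event in $(\omega_p,Y_r)$. Applying (10) to the child $p$ and averaging, we get

$$\mathbb P_x(\mathcal B)\le e_j+8m/b_j=e_j+1/(20w_j).\tag{11}$$

Third, we show that outside $\mathcal B$ a small off-diagonal perturbation imitates a change from $x$ to $x'\in[1,d_{j-1}]$. Write $E=E_{\chi(g)}$, so that the change is $F=(x'-x)EE^T$. Forming $\sum_{a\in B}E_{\chi(a)}X_a$ for each of the two sets in (8) gives matrices $X,\tilde X\in\mathbb R^{n\times q}$ with

$$X^TV=\tilde X^TV=E^TV,\qquad\|X\|_F\le1,\qquad\|\tilde X\|_F\le1.$$

Define

$$\Delta=\tfrac12(x'-x)(N+N^T),\qquad N=EX^T+E\tilde X^T-X\tilde X^T.$$

We have $NV=(2E-X)E^TV$ and $N^TV=XE^TV$, so $\Delta V=FV$. The matrices $E$, $X$ and $\tilde X$ are supported under disjoint sets of children of $g$. Every nonzero entry of $\Delta$ therefore lies where $W$ has variance $\sigma_j^2$, and

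$$|\Delta|_W^2=\frac{(x'-x)^2}{4\sigma_j^2}\left(\|X\|_F^2+\|\tilde X\|_F^2+\|X\tilde X^T\|_F^2\right)\le\frac{d_{j-1}^2}{\sigma_j^2}=\frac1{(10w_j)^2}.$$

Condition on $\omega_g$, apply Proposition 4 to $r+1$ rounds with $\lambda=1/(10w_j)$, and average. With (11), this gives

$${\rm TV}(\mathbb P_x,\mathbb P_{x'})\le\mathbb P_x(\mathcal B)+1/(20w_j)\le e_{j-1}.$$

This proves (10).

The last step compares the assignments $(2K,1)$ and $(1,2K)$ to the two root champions. Change one value at a time, conditioning on the winners of the other tree. By (10), the two joint laws of all winners and $Y_k$ are within $2e_0\le1/5$ in total variation.

Let $i$ and $i'$ be the first coordinates of the two root champions. Call a run successful if $H$ belongs to the class and ${\rm cond}(PH)\le K$. By (4), success requires $(P^{-1})_{ii}>(P^{-1})_{i'i'}$ under the first assignment, and the reverse inequality under the second. The two success probabilities thus sum to at most $6/5$, and this remains true after averaging over the random bits. A method attaining $K$ would make the sum at least $2\cdot0.99\cdot2/3>6/5$, a contradiction. $\square$

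### D. Consequences for the Lie Group Methods

For $k=q=1$ we have $n_1=640m$. Every method driven by independent probes therefore needs

$$m>\min\left\{n/640,\ 2^{-35}\epsilon^2\kappa/K^2\right\}.\tag{12}$$

This covers the dense, triangular, diagonal, Kronecker, low-rank and inverse-free Hessian-vector product updates of [1], with any step sizes. It is consistent with linear convergence, but limits how soon that convergence can produce a useful preconditioner. In particular, adding momentum to the fitting cannot give a cost of $\sqrt\kappa$ times logarithmic factors.

The bound also persists under a Kronecker promise. On $\mathcal H_q$, the product $D'^{-1}\otimes I_q$ already gives condition number at most $3$, and (9) loses only a factor $q^2$.

## IV. Fitting Methods That Match the Lower Bounds

Both methods below stay in the diagonal group. We use the following case of Achlioptas' bound [18]. For a fixed nonzero vector $a$ and independent sign vectors $\zeta_1,\ldots,\zeta_L$,

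$$\tfrac12\|a\|^2\le\frac1L\sum_{l=1}^L(a^T\zeta_l)^2\le\tfrac32\|a\|^2\quad\text{with probability at least }1-2e^{-L/24}.\tag{13}$$

### A. Refitting with Preconditioned Probes

Given a diagonal $P$, let $A=P^{1/2}HP^{1/2}$. One round uses $Lt$ independent sign vectors to update

$$z_l=\frac1t\sum_{s=1}^t\zeta_{l,s}\cdot(A\zeta_{l,s}),\qquad f=\Big(\frac1L\sum_{l=1}^Lz_l^2\Big)^{1/2},\qquad P\leftarrow P\,{\rm diag}(f)^{-1}.\tag{14}$$

For $t=1$, this is the closed-form diagonal PSGD fit applied to $A$, or equivalently a stochastic step of Ruiz's iteration [5] in the 2-norm. Each $z_l$ is the diagonal estimator of [3]. What we add is their combination and a schedule for $t$ that matches (9).

*Proposition 6:* Let $K\ge9$ and $L=\lceil24\ln(6nk)\rceil$. Starting from $P=I$, with suitable values of $t$, $k$ rounds of (14) attain $K$ on $\mathcal H(n,\kappa,\epsilon)$ using at most $L(k+216\,\epsilon^2\Lambda)$ products.

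*Proof:* First consider one round, with $R={\rm cond}(PD)$. For fixed $i$, the $i$th entry of $z_l$ is $A_{ii}$ plus a linear combination of independent signs. Multiplying it by one more independent sign does not change its square. Thus (13) applies, with squared coefficient norm

$$A_{ii}^2+\frac1t\sum_{j\ne i}A_{ij}^2\in\left[A_{ii}^2,\ (1+\epsilon^2R/t)A_{ii}^2\right].$$

With probability at least $2/3$, (13) holds for all coordinates and rounds. The new diagonal entries are $A_{ii}/f_i$, so their ratio $R'$ satisfies

$$R'^2\le3(1+\epsilon^2R/t).\tag{15}$$

Second, in the $j$th round counted from the end, use $t_j=\lceil216\,\epsilon^2\Lambda2^{-j}\rceil$. These choices meet the stated budget. Define $\rho_0=K/3$ and $\rho_j=t_j\rho_{j-1}^2/(6\epsilon^2)$. All $\rho_j$ are at least $3$. By (15), $R\le\rho_j$ implies $R'^2\le3+\rho_{j-1}^2/2\le\rho_{j-1}^2$.

The numbers $y_j=9\Lambda2^{-j}\rho_j$ satisfy $y_j\ge y_{j-1}^2$. Hence

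$$\rho_k\ge(3\Lambda K)^{2^k}/(9\Lambda)\ge\kappa.$$

The method starts with $R\le\rho_k$ and ends with $R\le K/3$, which gives ${\rm cond}(PH)\le K$. $\square$

### B. Fitting Without a Bound on the Condition Number

The hard family has dimension at least $m^k$. The next result shows that, for budgets above a power of $\log n$, a dimension of $m^{\Omega(k)}$ is unavoidable.

*Proposition 7:* For $n\ge2$ and every integer $\beta\ge9$, there is a method with at most $14\lceil\log_\beta(100n)\rceil$ rounds and $O(\beta^2\log^6n)$ products that attains $9$ on $\mathcal H(n,\kappa,1/2)$ for all $\kappa$.

The method alternates lower and upper estimates of the diagonal on nested random subsets. Appendix I gives the method and the proof.

### C. Summary of the Bounds

Let $k^*$ be the least $k$ for which a $(k,m)$-method attains $9$ on $\mathcal H(n,\kappa,1/2)$.

*Proposition 8:* If $n$ exceeds an absolute constant, $(\ln n)^{12}\le m\le n$ and $\kappa\ge m$, then

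$$\min\left\{\log_2\log_m\kappa-1,\ \tfrac12\log_mn\right\}<k^*\le\min\left\{\log_2\log_m\kappa+3,\ 100\log_mn\right\}.$$

*Proof:* Suppose $k\ge1$ is at most the left side. Then $k\le m^{1/12}$, so $n_k\le(640mk^2)^k\le m^{2k}\le n$. Also, $\Lambda\ge\kappa^{2^{-k}}/81\ge m^2/81$. For large $m$ this violates (9), proving the lower bound.

Proposition 7 with $\beta=\lceil m^{1/5}\rceil$ uses $O(m^{0.9})\le m$ products and at most $100\log_mn$ rounds. If the first term on the right is the smaller one, use Proposition 6 with $k=\lceil\log_2\log_m\kappa\rceil+2$ instead. In that case $k=O(\log n)$ and $\Lambda\le m^{1/3}$, so its cost is also at most $m$. $\square$

Table I collects the resulting product counts. Its last two lower bounds take $k=m$ in Proposition 5, since every method with $m$ products is an $(m,m)$-method. The upper bound $n$ comes from reading every column.

**TABLE I.** Products needed to attain $K=9$ when $\epsilon=1/2$.

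| Rounds | Regime | Necessary | Sufficient |
|---|---|---|---|
| One, as in [1] | any $n,\kappa$ | $\Omega(\min\{n,\kappa\})$ | $O(\min\{n,\kappa\log n\})$, known from [4] |
| Fixed $k$ | $n\ge\kappa$ | $\Omega(\kappa^{1/(2^k-1)})$ | $O(\kappa^{1/(2^k-1)}\log n)$ |
| Unlimited | $n\ge\kappa$, large $\kappa$ | $\Omega(\log\log\kappa)$ | $O(\log n\,\log\log\kappa)$ |
| Unlimited | unbounded $\kappa$ | $\Omega(\log n/\log\log n)$ | $O(\log^6n)$ |

## V. Conclusion

We have shown that independent probes limit Hessian fitting regardless of the geometry used to process them. In high dimension, the cost remains linear in $\kappa$ even when the Hessian is spectrally close to its own diagonal. Two rounds reduce the exponent to $1/3$, three rounds reduce it to $1/7$, and none of these exponents can be improved.

For fixed $k$, a factor $\log n$ separates our bounds, and the constants are far from practical. The matching methods concern nearly diagonal Hessians, so the exact tradeoff for general Kronecker factors remains open. Gradient whitening uses different observations and is not covered.

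## Appendix I: Proof of Proposition 7

### A. The Method

Put $J=\lceil\log_\beta(100n)\rceil$, $L=\lceil c_0\ln(2n)\rceil$ and $s=2\beta^2L^2$, where $c_0$ is a sufficiently large absolute constant. Let $T_0=\{1,\ldots,n\}$. For $0\le y<J$, form $T_{y+1}$ by keeping each element of $T_y$ independently with probability $1/\beta$.

For a nonnegative vector $z$, let $S_i(z)=\sum_jH_{ij}^2z_j$. With $L$ fresh probes $\sqrt z\cdot\zeta_l$, let $\hat S_i(z)$ be twice the mean square of the $i$th entries of the products. By (13), except with probability $2e^{-L/24}$,

$$S_i(z)\le\hat S_i(z)\le3S_i(z).\tag{16}$$

Initialize $u_i=\hat S_i(\mathbf 1)^{1/2}$, and repeat the following two rounds $6J$ times.

1. Set $\ell_i=\hat S_i(1/u)$ for all $i$.
2. For each $y<J$, draw $L$ independent uniform colorings of $T_y$ with $2s$ colors. For every color class $T$, with indicator vector $\mathbf 1_T$, and every $j\in T$, set
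$$u_j\leftarrow\min\left\{u_j,\ \big(\ell_j\hat S_j(\mathbf 1_T/\ell)\big)^{1/2}\right\}.$$

Finally, set $P={\rm diag}(u)^{-1}$ and run $J$ rounds of (14) with $t=\beta$. The method uses $13J+1\le14J$ rounds and $O(J^2sL^2)=O(\beta^2\log^6n)$ products.

### B. Its Analysis

*Proof:* The method uses $O(nJ^2L)$ scalar estimates. For large $c_0$, all satisfy (13) or (16), as appropriate, with probability at least $0.99$. Also, $T_J$ is empty with probability at least $0.99$. Assume both events.

First, we identify when an estimate becomes accurate. The diagonal term of $S_j$ ensures that $u_j\ge H_{jj}$ throughout. Consequently, in each iteration,

$$H_{ij}^2/u_j\le\ell_i\le3H_{ii}\sum_{l}C_{il}^2\le4H_{ii}\qquad\text{for all }i,j,\tag{17}$$

where $u$ has its value at the start of the iteration. Call $j$ *settled* if $u_j\le12nH_{jj}$. A settled index stays settled.

For each $i$, list all indices $j$ in decreasing order of $|C_{ij}|$, with ties broken in a fixed way. This list starts with $i$. Let $\mathcal M_i$ be its longest initial segment containing no index that is settled at the start of the iteration. In particular, $\mathcal M_i$ is empty when $i$ is settled.

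If $j\notin\mathcal M_i$, some settled $j'$ has $|C_{ij'}|\ge|C_{ij}|$. Then (17) gives $\ell_i\ge H_{ii}C_{ij}^2/(12n)$, that is, $H_{ij}^2/\ell_i\le12nH_{jj}$. Suppose this holds for every other member $i$ of a color class $T$ containing $j$. Then

$$\ell_j\hat S_j(\mathbf 1_T/\ell)\le3\left(H_{jj}^2+4H_{jj}\cdot(n-1)\cdot12nH_{jj}\right)\le(12nH_{jj})^2,$$

so $j$ is settled after the iteration.

Let $U_y$ be the unsettled part of $T_y$ at the start of the iteration. Let $B_y$ consist of the $j\in T_y$ that belong to $\mathcal M_i$ for more than $s$ indices $i\in U_y$. For $j\in T_y\setminus B_y$, a coloring separates $j$ from all other such $i$ with probability at least $1/2$. Thus, except with total probability $6J^2n2^{-L}\le0.01$, every iteration settles all of $T_y\setminus B_y$ for every $y<J$.

Second, we bound $B_y$ by a sampling argument in the spirit of [19]. With probability at least $0.99$, for every $y<J$, every $a\ge1$ and every union $X$ of $a$ nonempty initial segments of the lists,

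$$|X\cap T_y|\le2\beta\left(|X\cap T_{y+1}|+aL\right).\tag{18}$$

Indeed, given $T_y$, the count $Z=|X\cap T_{y+1}|$ is binomial, and $\mathbb Ee^{-Z}\le\exp(-|X\cap T_y|/(2\beta))$. By Markov's inequality, (18) fails for a fixed $X$ with probability at most $e^{-aL}$. The lists depend only on $H$, and there are at most $n^{2a}$ choices of $X$. The total failure probability is at most $J\sum_{a\ge1}(n^2e^{-L})^a\le0.01$.

If $B_y$ is nonempty, then $|U_y|>s$. Draw

$$a=\lceil|U_y|\ln n/s\rceil\le L|U_y|/s$$

independent uniform indices from $U_y$. Their sets $\mathcal M_i$ miss a given element of $B_y$ with probability less than $(1-s/|U_y|)^a\le1/n$. Hence some union $X$ of $a$ such sets covers $B_y$. Since $X$ contains no settled index, (18) yields

$$|B_y|\le2\beta|U_{y+1}|+|U_y|/\beta.\tag{19}$$

The last step uses the potential $\Phi=\sum_{y<J}\beta^{2y}|U_y|$. By (19) and $U_J=\emptyset$, each iteration multiplies $\Phi$ by at most $3/\beta\le\beta^{-1/2}$. Initially $\Phi\le n\beta^{2J}<\beta^{3J}$. After $6J$ iterations, $\Phi<1$ and every index is settled.

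The final phase therefore starts with $R={\rm cond}(PD)\le12n\le\beta^J$. By (15), each of its rounds gives

$$R'\le\sqrt{3+R/\beta}\le\max\{3,R/\beta\}.$$

It ends with $R\le3$, and so ${\rm cond}(PH)\le9$. The four failure events have total probability at most $0.04$. $\square$
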